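# The Best Possible Weights for Importance Sampling with Unbounded Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling (IS) attaches weights to simulated inputs, and the same weights then serve for every output function. We ask how accurate such weights can be at confidence level $1-\delta$ when only the $p$-norm of the output is bounded. We allow arbitrary signed or random weights that depend on the whole input sample. For every pair of nominal and target distributions, with the nominal one nonatomic, we find the minimax error up to constants. We find its exact leading constant whenever reweighting loses more than a constant factor against nonlinear estimation. The answer depends on the sample size $n$ through $n\delta^{1/(p-1)}$. In that regime, hard truncation is the optimal transformation of the likelihood ratio, and essentially the only one. Truncation is nevertheless not the optimal reweighting. Multiplying the $i$th truncated weight by a factor roughly proportional to $i^{-1/p}$ is worth a $q^q$-fold increase in sample size, where $q=p/(p-1)$, even though the replications are i.i.d. The gain is fourfold for $p=2$, and no reweighting gains more.

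## 1. Introduction

Suppose that $X_1,\dots,X_n$ have been drawn independently from a nominal distribution $P_0$. We want to estimate $\bar h=\int h\,dP$ for a target distribution $P$ with likelihood ratio (LR) $l=dP/dP_0$. Because $l$ can be large, it is common to use the truncated LR (TruLR) estimator

$$
\bar h_n^{\rm TruLR}(\tau)=\frac1n\sum_{i=1}^n \min\{l(X_i),\tau\}\,h(X_i).
$$

Liang, Jiang and Fu (2025) analyze this estimator for unbounded $h$. Write $I_\alpha=\int l^\alpha dP_0$. With a boundary $\tau$ of order $(nI_\alpha/\ln(2/\delta))^{1/\alpha}$, they bound the error by a multiple of

$$
\|h\|_p\,I_\alpha^{1/\alpha}\left(\frac{\ln(2/\delta)}{n}\right)^{1-1/p-1/\alpha}. \tag{1}
$$

Although (1) is expressed through the $p$-norm, it requires a moment generating function (MGF) or Bernstein condition on $h$.

The TruLR estimator modifies the weights and leaves the outputs alone. This separates it from robust mean estimators applied to the products $l(X_i)h(X_i)$, and it matters when data are reused.

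**Example 1 (Portfolio pricing).** If all payoffs are valued with the same nonnegative weights, then the estimated price of a portfolio is the sum of the estimated prices of its parts, and a larger payoff never gets a smaller price. Call payoffs on lognormal assets have all $p$-norms but no MGF.

**Example 2 (Policy evaluation).** A logged dataset is often used to evaluate revenue, cost and their difference, or rewards that are specified only later. Common weights are computed once and give mutually consistent estimates.

This leads to our question. *If only $\|h\|_p$ is controlled, which weights are best, and how well do they perform?*

Let $q=p/(p-1)$ and define

$$
m=n\delta^{1/(p-1)},\qquad K(M)=\min_{\tau\ge0}\Big\{\int (l-\tau)_+^q\,dP_0+\frac{\tau^q}{M}\Big\}^{1/q}. \tag{2}
$$

Consider the regime in which reweighting is much less accurate than unrestricted estimation. There we show that the best transformation of the LR has worst-case error $(1+o(1))K(m)$, whereas the best reweighting of any kind has worst-case error $(1+o(1))K(q^qm)$. Outside this regime, TruLR is within a constant factor of the best of all estimators.

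Besides Liang et al. (2025), the closest work is Kunsch (2023). He showed that linear Monte Carlo quadrature on Sobolev classes of low smoothness must depend polynomially on $1/\delta$. His results give orders of magnitude for integration against Lebesgue measure. Ours hold for each change of measure, give exact constants, and identify the optimal weights.

Our contributions are as follows.

- We prove a concentration bound for TruLR that needs no MGF, and we show that without an exponential moment no reweighting has uniform exponential concentration.
- We prove that hard truncation is optimal among all transformations of the LR, including the leading constant. The optimal boundary solves $\int(l/\tau-1)_+^{q-1}dP_0=1/m$.
- We introduce a *tapered* TruLR estimator, which weights i.i.d. replications unequally and gains the factor $q^q$ in sample size.
- We prove a matching anti-concentration bound for all reweightings, including self-normalized and Pareto smoothed ones.

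Section 2 reviews related work. Section 3 defines the estimator classes and gives two baseline results. Section 4 contains the main theorems, Section 5 works out examples, and Section 6 concludes. Auxiliary proofs are in the appendices.

## 2. Literature Review

Our work is connected to three lines of research. The first concerns stabilizing IS. Truncation was studied by Ionides (2008). Papini et al. (2019) and Metelli et al. (2021) obtained exponential concentration for bounded outputs, by truncating and by smoothly shrinking the weights, respectively. Vehtari et al. (2024) replace the largest weights by fitted Pareto quantiles. All of these are reweightings in our sense. The estimators of Orenstein (2018) and Sakhi et al. (2024) transform the products $lh$ and are not. For off-policy evaluation, Wang et al. (2017) and Ma et al. (2021) find the minimax mean squared error up to constants. Chatterjee and Diaconis (2018) and Block and Shetty (2026) relate the required sample size to the tail of $l$.

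The second line is heavy-tailed mean estimation. Catoni (2012) showed that Chebyshev's inequality is essentially tight for the sample mean, while nonlinear estimators have errors logarithmic in $1/\delta$. See also Devroye et al. (2016) and Lugosi and Mendelson (2019). Van Parys and Zwart (2026) determine sharp constants for unrestricted estimators on moment classes. Huber (2014) used a random rescaling of block averages to improve the constant in the median of means. We know of no earlier determination of the sharp constant for estimators linear in the observations, even when $l\equiv1$.

The third line is randomized quadrature. From it we take the use of rare spikes against linear methods (Kunsch 2023) and the averaging over random integrands (Bakhvalov 1959). Our upper bound uses the classical splitting of a sum into one large jump and a bounded remainder (Nagaev 1979).

## 3. Reweighting Estimators for Importance Sampling

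Throughout, $1<p<\infty$ and $0<\delta\le1/12$. Norms, and expectations of functions of the input, are taken under $P_0$. We assume $\|l\|_q<\infty$, which is necessary for $\bar h$ to be finite on the whole unit ball of $L^p$. We also assume that $P_0$ has no atoms, which is used only for lower bounds. We write

$$
L=\ln(2/\delta),\qquad u=L/n,
$$

and we often use the identities $m^{p-1}=n^{p-1}\delta$ and $m^{-1/q}=(n/\delta)^{1/p}/n$.

An estimator $T$ is a measurable function of $(X_i,h(X_i))_{i\le n}$ and an independent random seed $U$. It may depend on $P_0,P,p,n$ and $\delta$.

**Definition 1 (Radius).** The radius of $T$ is
$$
\rho(T)=\inf\big\{\epsilon>0:\ \Pr(|T-\bar h|>\epsilon)\le\delta\ \text{ whenever }\|h\|_p\le1\big\}.
$$

**Definition 2 (Reweighting).** A *reweighting estimator* has the form $T=n^{-1}\sum_iW_ih(X_i)$, where the $W_i$ are real functions of $(X_1,\dots,X_n,U)$. It is *pointwise* if $W_i=w(X_i)$ for a single function $w$.

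Let $R_{\rm all}\le R_{\rm lin}\le R_{\rm pt}$ be the infima of $\rho$ over all estimators, reweighting estimators and pointwise estimators, respectively.

We first record the unrestricted benchmark. Define

$$
D=\sup\big\{\mathbb E[\,l\,|h|\,\mu\,]:\ \|h\|_p\le1,\ 0\le\mu\le1,\ \mathbb E\mu^2\le u\big\},
$$

where $\mu$ ranges over functions of the input.

**Proposition 1.** $D/2\le R_{\rm all}\le16D$.

The proof (Appendix B) uses the standard median-of-means and two-point arguments. If $\beta=1-1/p-1/\alpha\in(0,1/2]$, then $\|\mu\|_{1/\beta}\le u^\beta$, and Hölder's inequality gives

$$
D\le I_\alpha^{1/\alpha}u^{\beta}. \tag{3}
$$

A nonlinear estimator therefore achieves (1) with no MGF condition. A reweighting cannot, as the next result shows (proof in Appendix C).

**Proposition 2.** Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Phi(1)\le1/2$ and $\Phi(n)\ge n$. For every reweighting estimator $T$, there is a bounded $h$ with $\mathbb E\Phi(|h|)\le1$ and
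$$
\Pr\big(|T-\bar h|>1/2\big)\ge\frac1{8\Phi(n)}.
$$

So the failure probability can decay exponentially in $n$, uniformly over such a moment class, only if $\Phi$ grows exponentially.

Our lower bounds are easiest to state for noisy outputs. The following lemma converts these to ordinary output functions (proof in Appendix A).

**Lemma 1.** Let $V,V_1,\dots,V_n$ be i.i.d. and independent of the inputs and the seed. Let $H$ be bounded with $\mathbb E\Phi(|H(X,V)|)<1$, where $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing. Put $\bar H=\mathbb E[l(X)H(X,V)]$, and let $T_H$ be the value of $T$ on the data $(X_i,H(X_i,V_i))_{i\le n}$. Then for all $\epsilon>0$,
$$
\Pr(|T_H-\bar H|>\epsilon)\le\sup\big\{\Pr(|T-\bar h|>\epsilon):\ h\text{ bounded},\ \mathbb E\Phi(|h|)\le1\big\}.
$$

## 4. The Tapered Truncation Method

Given numbers $z_1,\dots,z_n\ge0$ with average one, define the *tapered TruLR estimator*

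$$
T_{z,\tau}=\frac1n\sum_{i=1}^nz_i\min\{l(X_i),\tau\}\,h(X_i).
$$

It has the same bias as TruLR, which is the case $z_i\equiv1$. We need two lemmas (proofs in Appendix D).

**Lemma 2.** For $M>0$, the minimum in (2) is attained at the unique $\tau(M)>0$ that solves
$$
\mathbb E\,(l/\tau-1)_+^{q-1}=1/M. \tag{4}
$$
There is a function $g\ge0$ with $\mathbb Eg^p+M^{p-1}(\mathbb Eg)^p=1$ and $\mathbb E[lg]=K(M)$. Moreover, $c^{-1/q}K(M)\le K(cM)\le\|l\|_q$ for $c\ge1$.

**Lemma 3.** We have $D\ge\min\{1,\sqrt u\}\|l\|_q$. If $\|h\|_p\le1$ and $v$ is bounded, then
$$
\sqrt u\,\|v\|_2\le\max\big\{D+\mathbb E(|v|-l|h|)_+,\ u\|v\|_\infty\big\}.
$$

### 4.1. Concentration Inequality

**Theorem 1.** Suppose that $\max_iz_i\le Z$ and $\#\{i:z_i>y\}\le n(\gamma/y)^p$ for all $y>0$. Then for every $\tau>0$,
$$
\rho(T_{z,\tau})\le\frac{\big\{\mathbb E(l-\tau)_+^q+(\gamma\tau)^q/m\big\}^{1/q}}{(1-\sqrt\delta)^{1/p}}+3Z\Big(D+L\delta^{1/(4p)}\,\tau m^{-1/q}\Big). \tag{5}
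$$

*Proof.* Let $\|h\|_p\le1$, $b=(n\delta^{-3/4})^{1/p}$ and $A=\{|h|>b\}$. Then $P_0(A)\le\delta^{3/4}/n\le u$, and $u\tau b=L\delta^{1/(4p)}\tau m^{-1/q}$. Put $h_1=h\mathbf 1_{A^c}$ and $h_2=h\mathbf 1_A$. Writing $T(\cdot)$ for the estimator as a linear map,

$$
T(h)-\bar h=[T(h_1)-\mathbb ET(h_1)]-\mathbb E[lh_2]-\mathbb E[(l-\tau)_+h_1]+T(h_2). \tag{6}
$$

For the first term we use Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10). If $Y_i$ are independent with $|Y_i|\le B$ and $\sum\mathbb EY_i^2\le\sigma^2$, then $|\sum(Y_i-\mathbb EY_i)|\le\sigma\sqrt{2t}+Bt/3$ with probability at least $1-2e^{-t}$.

Take $t=2L$ and $v=\min\{l,\tau\}h_1$. Lemma 3 gives $\sqrt u\|v\|_2\le D+u\tau b$. Hence, except with probability $\delta^2/2$,
$$
|T(h_1)-\mathbb ET(h_1)|\le2Z\sqrt u\|v\|_2+Zu\tau b\le2ZD+3Zu\tau b.
$$

The second term of (6) is at most $D$ in absolute value, as we see by taking $\mu=\mathbf 1_A$. The third is at most $\|(l-\tau)_+\|_q\|h_1\|_p$.

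For the fourth term we may assume $\|h_2\|_p>0$. Except with probability $\delta^{3/2}/2$, at most one input falls in $A$, and then $|T(h_2)|\le\max_iz_i\tau|h_2(X_i)|/n$. The inputs are identically distributed, so for $y>0$,
$$
\sum_i\Pr\big(z_i\tau|h_2(X_i)|>ny\big)=\mathbb E\,\#\{i:z_i\tau|h_2(X)|>ny\}\le n\Big(\frac{\gamma\tau\|h_2\|_p}{ny}\Big)^p.
$$
The right side equals $\delta(1-\sqrt\delta)$ at $y=(1-\sqrt\delta)^{-1/p}\gamma\tau m^{-1/q}\|h_2\|_p$.

The three exceptional probabilities add up to at most $\delta$. Since $\|h_1\|_p^p+\|h_2\|_p^p\le1$, Hölder's inequality in $\mathbb R^2$ bounds the last two terms of (6) together by the first term of (5). Since $Z\ge1$, the other two are bounded by the second term of (5). $\square$

TruLR has $\gamma=Z=1$. A smaller $\gamma$ is possible because a spike in $h$ has a definite height. A low spike does harm only at the few indices with large $z_i$, and a high spike must be rare.

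A nonnegative variable with tail at most $(\gamma/y)^p$ has mean at most $q\gamma$, with equality for the Pareto law. We therefore use Pareto quantiles. For $\theta\in(0,1)$, let

$$
z_i=\frac{\max\{i/n,\theta\}^{-1/p}}{\bar z},\qquad \bar z=\frac1n\sum_{j=1}^n\max\{j/n,\theta\}^{-1/p}. \tag{7}
$$

Theorem 1 applies with $Z=\theta^{-1/p}$ and $\gamma=1/\bar z$. If $n\ge1/\theta$, then $\bar z\ge\int_\theta^1x^{-1/p}dx$, so

$$
\gamma\le\frac1{q(1-\theta^{1/q})}. \tag{8}
$$

### 4.2. Anti-Concentration Bound for Pointwise Weights

In the next two proofs, $o(\cdot)$ refers to $\delta\to0$ and is uniform in $n$, $P_0$, $P$ and the estimator.

**Theorem 2.** For each $\eta\in(0,1)$ there is $\delta_0(p,\eta)>0$ such that the following holds for all $\delta\le\delta_0$ and all $n$. Let $T$ be pointwise with weight function $w$. Choose $\tau\ge0$ with $P_0(|w|>\tau)\le\sqrt\delta/n\le P_0(|w|\ge\tau)$, and let $w_\tau$ be $w$ clipped to $[-\tau,\tau]$. Then $\rho(T)\ge(1-\eta)F$, where
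$$
F^q:=\|l-w_\tau\|_q^q+\frac{\tau^q}m\ \ge\ K(m)^q+\big\|w_\tau-\min\{l,\tau\}\big\|_q^q. \tag{9}
$$

*Proof.* The inequality in (9) follows from $|l-w_\tau|=(l-\tau)_++|\min\{l,\tau\}-w_\tau|$ and $(x+y)^q\ge x^q+y^q$ for $x,y\ge0$. Put
$$
g=\operatorname{sgn}(l-w_\tau)\big(|l-w_\tau|/F\big)^{q-1},\qquad t=\big(\tau m^{-1/q}/F\big)^{q-1}.
$$
Then
$$
\|g\|_p^p+t^p=1,\qquad \mathbb E[(l-w_\tau)g]+t\tau m^{-1/q}=F. \tag{10}
$$

Choose a set $B$ of probability $\sqrt\delta/n$ such that $|w|\ge\tau$ on $B$ and $|w|\le\tau$ off $B$. Let $\zeta=4\sqrt\delta+2L^{-1/2}$, which is below one for small $\delta$. Let $A\subset B$ be a set of probability $\pi=(1+\zeta)\delta/n$ on which $l$ takes its smallest values within $B$.

Define $h=g$ off $A$ and $h=-t\pi^{-1/p}\operatorname{sgn}w$ on $A$. Then $\|h\|_p\le1$. Since $P_0(B)\le1/m$, we have $\|l\mathbf 1_B\|_q\le\|l-w_\tau\|_q+\tau m^{-1/q}\le2F$. Hence
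$$
|\bar h-\mathbb E[lg]|\le2\|l\mathbf 1_A\|_q\le2(2\sqrt\delta)^{1/q}\|l\mathbf 1_B\|_q=o(F). \tag{11}
$$

Next let $b=(n/\sqrt\delta)^{1/p}$ and $v=w_\tau g\,\mathbf 1\{|g|\le b\}$. Then $\tau b/n\le\delta^{1/(2p)}F$. Both $|\mathbb Ev|/n$ and $|\mathbb Ev-\mathbb E[w_\tau g]|\le\tau b^{1-p}$ are at most $\tau b/n=o(F)$. Also $\mathbb E(|v|-l|g|)_+\le\mathbb E|l-w_\tau||g|\le F$, and $u\|v\|_\infty\le F$ for small $\delta$. Lemma 3 therefore gives $\|v\|_2^2/n\le(D+F)^2/L$.

Let $E_i$ be the event on which all of the following hold:

- $X_i\in A$;
- $X_j\notin B$ and $|g(X_j)|\le b$ for every $j\ne i$;
- $n^{-1}\sum_{j\ne i}(v(X_j)-\mathbb Ev)\le L^{-1/4}(D+F)$.

By independence, a union bound and Chebyshev's inequality, $\Pr(E_i)\ge\pi(1-2\sqrt\delta-L^{-1/2})$. The $E_i$ are disjoint, so their union has probability at least $\delta(1+\zeta)(1-\zeta/2)>\delta$. On this union,
$$
T\le\mathbb E[w_\tau g]-(1+\zeta)^{-1/p}\,t\tau m^{-1/q}+o(D+F).
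$$
With (10) and (11), this yields $\rho(T)\ge F-o(D+F)$. Finally, $D\le2\rho(T)$ by Proposition 1. $\square$

### 4.3. Anti-Concentration Bound for Arbitrary Weights

Against general weights, spikes of a single height are not enough. We draw the height from a density proportional to $y^{-2}$. The chance that a spike cancels the estimate is then bounded below by an affine function of the weights, and the weights drop out when we sum over the sample.

**Theorem 3.** For each $\eta\in(0,1)$ there is $\delta_0(p,\eta)>0$ such that, for all $\delta\le\delta_0$ and all $n$,
$$
R_{\rm lin}\ge(1-\eta)K(q^qm).
$$
This remains true if only bounded $h$ are admitted in Definition 1.

*Proof.* Let $T$ be a reweighting estimator. Let $\epsilon>0$ satisfy $\Pr(|T-\bar h|>\epsilon)\le\delta$ for all bounded $h$ with $\|h\|_p\le1$. By Lemma 1,
$$
\Pr(|T_H-\bar H|>\epsilon)\le\delta\quad\text{for every bounded $H$ with }\mathbb E|H|^p<1. \tag{12}
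$$

Fix $\zeta\in(0,1/2)$. The $o(\cdot)$ terms below may depend on $\zeta$. Take $g$ from Lemma 2 with $M=(1+\zeta)^{q-1}q^qm$, truncate it at a sufficiently high level, and multiply it by $1-\zeta$. With $a=qn\,\mathbb Eg$, the resulting bounded function $g\ge0$ satisfies
$$
\mathbb Eg^p+(1+\zeta)\frac{\delta a^p}n<1,\qquad \mathbb E[lg]\ge\frac{1-2\zeta}{(1+\zeta)^{1/p}}K(q^qm). \tag{13}
$$

Set
$$
\nu=g/a,\qquad \nu_i=\nu(X_i),\qquad \Gamma=\sum_i\nu_i,\qquad w_i=\frac{aW_i}{n\epsilon}.
$$
Then $\mathbb E\Gamma=1/q$, and outputs $H_i$ produce the estimate $T_H=\epsilon\sum_iw_iH_i/a$. Below, $V$ and the $V_i$ are uniform on $(0,1)$, and "conditionally" means given $(X_1,\dots,X_n,U)$.

*Step 1: the weights are not too concentrated.* Let $r=(1+p)/2$ and $c_1=\delta/(2q)$. With an independent uniform sign $\sigma$, put
$$
H=a\sigma\min\{1,(c_1\nu/V)^{1/r}\}.
$$
Then $\bar H=0$. By (13),
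$$
\mathbb E|H|^p\le a^p\int_0^1py^{p-1}\,c_1\mathbb E\nu\,y^{-r}\,dy=\frac{\delta a^p}{qn}<1.
$$
If $|w_i|>1$, the $i$th summand of $T_H$ exceeds $\epsilon$ in absolute value with conditional probability $\min\{1,c_1\nu_i|w_i|^r\}$. These probabilities add up to at least one outside the event
$$
\Omega=\Big\{\sum_i\nu_i|w_i|^r\,\mathbf 1\{|w_i|>1\}\le2q/\delta\Big\}.
$$
Lévy's inequality for independent symmetric variables states that $\Pr(\max_i|Y_i|>\epsilon)\le2\Pr(|\sum_iY_i|>\epsilon)$ (Ledoux and Talagrand 1991, Proposition 2.3). So on $\Omega^c$, the conditional probability that $|T_H|>\epsilon$ is at least $(1-e^{-1})/2>1/4$. By (12), $\Pr(\Omega^c)\le4\delta$.

*Step 2: a hard output.* Let $c=(1+\zeta)p\delta$, which is below one for small $\delta$. Let $\Lambda=\delta^{-2/(r-1)}$ and $\kappa=1/(L\Lambda)$, so that $\ln(1/\kappa)=O(L)$. We now use the output
$$
H=g-a\xi,\qquad \xi=\frac{c\nu}V\,\mathbf 1\Big\{\kappa\le\frac{c\nu}V\le1\Big\}.
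$$
Given $X$, the variable $\xi$ has density at most $c\nu y^{-2}$ on $[\kappa,1]$. Hence
$$
\mathbb E[\xi^p\mid X]\le\frac{c\nu}{p-1},\qquad \mathbb E[\xi\mid X]\le c\nu\ln(1/\kappa).
$$
Both $g$ and $\xi$ are nonnegative, so $|H|^p\le g^p+a^p\xi^p$. Using $(p-1)q=p$, we obtain
$$
\mathbb E|H|^p\le\mathbb Eg^p+(1+\zeta)\frac{\delta a^p}n<1,\qquad \bar H\ge(1-o(1))\,\mathbb E[lg]. \tag{14}
$$

*Step 3: the estimate collapses with probability greater than $\delta$.* Condition on inputs and a seed in $\Omega\cap\{\Gamma\le1\}$. Put $w_i'=\min\{(w_i)_+,\Lambda\}$ and $G=\sum_i\nu_iw_i'$. The definition of $\Omega$ and Hölder's inequality give
$$
\sum_i\nu_iw_i\le G+\Lambda^{1-r}\frac{2q}\delta=G+2q\delta,\qquad \sum_i\nu_i|w_i|\le1+(2q/\delta)^{1/r}.
$$
Consequently
$$
T_H/\epsilon\le2q\delta+S_++S_-,\qquad S_+=G-\sum_{w_i>0}w_i'\xi_i,\quad S_-=\sum_{w_i<0}|w_i|\xi_i.
$$
The variables $S_+$ and $S_-$ are conditionally independent, because they involve disjoint sets of the $V_i$. The conditional mean of $S_-$ is $O(L\delta^{1-1/r})$. By Markov's inequality, $S_-\le1/L$ with conditional probability $1-o(1)$.

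We claim that $S_+\le1/L$ with conditional probability at least $1-e^{-c(1-\Gamma)}$. This is trivial if $G\le1/L$. Otherwise, for each $i$ with $w_i>0$, consider the event
$$
c\nu_i\le V_i\le c\nu_iw_i'/G.
$$
On this event, $1\ge c\nu_i/V_i\ge G/w_i'\ge\kappa$. Thus $w_i'\xi_i\ge G$, and so $S_+\le0$. The upper endpoint is at most $c<1$, so the event has probability at least $c\nu_i(w_i'/G-1)$. These events are independent and their probabilities add up to at least $c(1-\Gamma)$. This proves the claim.

Now use $1-e^{-x}\ge(1-c)x$ for $0\le x\le c$ and average over the inputs and the seed:
$$
\begin{aligned}
\Pr\big(T_H\le(2q\delta+2/L)\epsilon\big)&\ge(1-o(1))\,c\,\mathbb E\big[\mathbf 1_\Omega(1-\Gamma)_+\big]\\
&\ge(1-o(1))\,c\,(1-1/q-4\delta)=(1+\zeta-o(1))\,\delta.
\end{aligned}
$$
For small $\delta$ this exceeds $\delta$. By (12) and (14), the event on the left must then intersect $\{|T_H-\bar H|\le\epsilon\}$. Hence $\bar H\le(1+o(1))\epsilon$. Combining this with (13) and (14), and choosing $\zeta$ small in terms of $\eta$, completes the proof. $\square$

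### 4.4. Optimal Truncation Boundaries

**Corollary 1.**

(i) There is $\delta_0(p)>0$ such that, for all $\delta\le\delta_0$, all $n$ and all pairs $(P_0,P)$,
$$
\max\Big\{\frac{K(m)}{2q},\frac D2\Big\}\le R_{\rm lin}\le\rho\big(\bar h_n^{\rm TruLR}(\tau(m))\big)\le2K(m)+3D.
$$

(ii) Fix $p$, and consider any sequence of problems with $\delta\to0$ and $R_{\rm lin}/R_{\rm all}\to\infty$. The latter condition is equivalent to $D/K(m)\to0$. Then
$$
R_{\rm pt}\sim K(m),\qquad R_{\rm lin}\sim K(q^qm).
$$
TruLR with boundary $\tau(m)$ attains the first value. The tapered estimator (7) with boundary $\tau(q^qm)$ attains the second up to the factor $(1-\theta^{1/q})^{-1}$, where $\theta>0$ is arbitrary.

*Proof.* Part (i) follows from Proposition 1, Lemma 2 and Theorems 1 and 3, since $\tau(M)M^{-1/q}\le K(M)$. Together with Proposition 1, it gives the equivalence in (ii).

The lower bounds in (ii) are Theorems 2 and 3. For the upper bounds, the second term of (5) is $o(K(m))$ at either boundary. Lemmas 2 and 3 give $D/K(m)\ge\min\{1,\sqrt u\}$, so $n\to\infty$ and (8) eventually holds. Now apply Theorem 1 with $\gamma=1$ and with (8), respectively. $\square$

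Equation (4) uses the distribution of $l$. If only a bound on $I_\alpha$ is available, the answer has a closed form. Let $s=q/\alpha$, and for $I>1$ define
$$
\tau^\circ(M)=\big\{s^{q-1}(1-s)^{\alpha-q+1}(I-1)M\big\}^{1/\alpha},\qquad K^\circ(M)=\frac{\tau^\circ(M)}{((1-s)M)^{1/q}}.
$$

**Corollary 2.** Fix $I>1$, $p$ and $\alpha$ with $\beta=1-1/p-1/\alpha\in(0,1/2]$. As $\delta\to0$ and $m\to\infty$,
$$
\sup_{P:\,I_\alpha\le I}R_{\rm pt}\sim K^\circ(m)\asymp\big(n\delta^{1/(p-1)}\big)^{-\beta},\qquad \sup_{P:\,I_\alpha\le I}R_{\rm lin}\sim q^{-q\beta}K^\circ(m).
$$
These values are attained as in Corollary 1(ii), using the boundaries $\tau^\circ(m)$ and $\tau^\circ(q^qm)$ for all such $P$.

The proof is in Appendix E. We draw three conclusions.

- Under a $p$-norm bound alone, $\ln(2/\delta)$ must be replaced by $\delta^{-1/(p-1)}$, both in (1) and in the truncation boundary. The hard outputs in Theorem 3 are bounded and so have MGFs. Hence the $h$-dependent sample-size condition in Theorem 4 of Liang et al. (2025) cannot be made uniform over bounded outputs of a given $p$-norm.
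- By (9), a pointwise rule with radius $(1+o(1))K(m)$ agrees with a hard truncation up to $o(K(m))$ in $L^q$, outside a set of probability $\sqrt\delta/n$.
- Since $q^qm=n(q^p\delta)^{1/(p-1)}$, tapering can be read either as multiplying the sample size by $q^q$ or as dividing the failure probability by $q^p$. The latter factor exceeds $e$ for every $p$.

| $p$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| Gain in sample size, $q^q$ | 27 | 4 | 1.84 | 1.47 |
| Gain in failure probability, $q^p$ | 5.20 | 4 | 3.38 | 3.16 |

## 5. Analytical Examples

In this section $\delta\to0$ and $m\to\infty$. Note that $um=L\delta^{q-1}\to0$.

### 5.1. No Change of Measure

Let $l\equiv1$ and $p=2$. Then $K(M)=(1+M)^{-1/2}$ and $D\le\sqrt u=o(K(m))$. The sample mean has radius asymptotic to $1/\sqrt{n\delta}$, which is the value given by Chebyshev's inequality. By Theorem 1 with $\tau=1$, the weighted average with weights (7) has radius at most
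$$
\frac{1+o(1)}{2(1-\sqrt\theta)\sqrt{n\delta}}.
$$
Its weights average to one, so it is unbiased, and the same bound holds for every distribution with variance at most one. Unequal weights thus halve the worst-case confidence interval of the sample mean. By Theorem 3, no reweighting improves on the constant $1/2$.

### 5.2. Exponential Distribution

Let $P_0$ and $P$ be exponential with rates $1$ and $\lambda<1$, and put $k=1/(1-\lambda)$. Then $P_0(l>y)=(\lambda/y)^k$ for $y\ge\lambda$. Assume that $\beta=1/q-1/k\in(0,1/2)$. With $\mathrm B$ denoting the beta function, $\mathbb E(l-\tau)_+^q=q\lambda^k\mathrm B(q,k-q)\tau^{q-k}$ for $\tau\ge\lambda$. For large $M$, therefore,
$$
\tau(M)=\lambda\{(k-q)\mathrm B(q,k-q)M\}^{1/k},\qquad K(M)=\Big(\frac k{(k-q)M}\Big)^{1/q}\tau(M).
$$
Take $t=u^{-1/k}$ and $\alpha$ slightly larger than $k$. As in (3),
$$
D\le\|(l-t)_+\|_q+\|\min\{l,t\}\|_\alpha\,u^{1/q-1/\alpha}=O(u^\beta)=o(K(m)),
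$$
so Corollary 1(ii) applies. For $p=2$ and $\lambda=3/4$, the optimal TruLR boundary is $\frac34(n\delta/3)^{1/4}$. As $\theta\to0$, tapering with a boundary $\sqrt2$ times larger divides the radius by $\sqrt2$.

### 5.3. Bounded Likelihood Ratios

Let $l$ be fixed and bounded, as in policy evaluation with a uniformly exploring logging policy, and let $p>2$. By (4), $\tau(M)\to\|l\|_\infty$, so $K(m)\sim\|l\|_\infty m^{-1/q}$. Also $\sqrt u\le D\le\|l\|_\infty\sqrt u$. Comparing the two shows a transition at $\delta L^{p/2}\asymp n^{1-p/2}$. For larger $\delta$, TruLR is within a constant factor of the best estimator. For much smaller $\delta$, tapering reduces the best pointwise radius by the factor $q$.

## 6. Concluding Remarks

We determined how accurate output-independent weights can be under a $p$-norm bound. Truncation at the boundary (4) is optimal among reweightings up to a constant factor. Whenever reweighting is substantially worse than nonlinear estimation, truncation is asymptotically the best pointwise rule, and tapered truncation is asymptotically the best reweighting.

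The exact constants are limits as $\delta\to0$. We have not optimized the remainder terms or measured the gains at moderate $\delta$ by simulation. Tapering also protects the worst case at a price, since it multiplies the variance by $n^{-1}\sum_iz_i^2$, which is about $9/8$ for $p=4$ and small $\theta$. The exact constant when $D$ is at least of the order of $K(m)$ remains open.

## Appendices

### A. Proof of Lemma 1

Partition the input space into cells $C_1,\dots,C_N$, each of $P_0$-probability $1/N$. Draw independent copies $V_1',\dots,V_N'$ of $V$, and set $h_N(x)=H(x,V_j')$ for $x\in C_j$.

The random number $\bar h_N$ has mean $\bar H$ and variance at most $\|H\|_\infty^2\max_jP(C_j)$. This variance tends to zero because $P\ll P_0$. In the same way, $\int\Phi(|h_N|)\,dP_0$ converges in probability to $\mathbb E\Phi(|H|)<1$. So $h_N$ is admissible with probability tending to one.

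The inputs fall in distinct cells with probability at least $1-n^2/N$. Given such inputs, the outputs $h_N(X_i)$ have the same joint law as the $H(X_i,V_i)$. Average over $h_N$ and let $N\to\infty$. For each $\zeta>0$, this shows that the supremum in the lemma is at least $\Pr(|T_H-\bar H|>\epsilon+\zeta)$. Now let $\zeta\downarrow0$. $\square$

### B. Proof of Proposition 1

*Upper bound.* Let $Y=lh$ with $\|h\|_p\le1$. We first write $Y=Y_1+Y_2$ with $\|Y_1\|_1+\sqrt u\|Y_2\|_2\le D$. If $P_0(Y\ne0)\le u$, take $Y_1=Y$ and use $\mu=\mathbf 1\{Y\ne0\}$. Otherwise, choose $t>0$ such that $\mu=\min\{1,|Y|/t\}$ has $\mathbb E\mu^2=u$, and let $Y_2$ be $Y$ clipped to $[-t,t]$. Then $\|Y_1\|_1+\sqrt u\|Y_2\|_2=\mathbb E[|Y|\mu]\le D$.

Let $k=\lceil8\ln(1/\delta)\rceil\le8L$. If $n<k$, then $u>1/8$, and the zero estimator has error at most $\|l\|_q\le\sqrt8D$ by Lemma 3.

If $n\ge k$, form $k$ blocks of size $\lfloor n/k\rfloor\ge1/(16u)$. Each block average of $Y$ has mean absolute error at most $2\|Y_1\|_1+4\sqrt u\|Y_2\|_2\le4D$. It therefore errs by more than $16D$ with probability at most $1/4$. By Hoeffding's inequality, the median of the block averages does so with probability at most $e^{-k/8}\le\delta$.

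*Lower bound.* Take a bounded $h\ge0$ with $\|h\|_p<1$ and an admissible $\mu$. Consider the two noisy outputs $H=\sigma h(X)$ in which the sign $\sigma$ has conditional mean $\pm\mu(X)/2$. Their targets are $\pm\mathbb E[lh\mu]/2$.

The two laws of $(X,\sigma)$ have Hellinger affinity $\mathbb E\sqrt{1-\mu^2/4}\ge\mathbb Ee^{-\mu^2/6}\ge e^{-u/6}$. By Le Cam's inequality, the two error probabilities of any test add up to at least half the squared affinity (Tsybakov 2009, Section 2.4). For $n$ observations, one of them is therefore at least $\frac14e^{-L/3}$, which exceeds $\delta$ when $\delta\le1/12$.

Lemma 1 now gives $\rho(T)\ge\mathbb E[lh\mu]/2$ for every $T$. Take the supremum over $h$ and $\mu$. $\square$

### C. Proof of Proposition 2

Let $\pi=1/(4\Phi(n))$ and $H=1-nB$, where $B$ is an independent Bernoulli$(\pi)$ variable. Then $\mathbb E\Phi(|H|)\le3/4$ and $\bar H=1-n\pi\ge3/4$.

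Given the weights, let $i$ be the index of a largest one. With probability $\pi(1-\pi)^{n-1}\ge3\pi/4$, we have $B_i=1$ and $B_j=0$ for all $j\ne i$. In that case $T_H=n^{-1}\sum_jW_j-W_i\le0$, so the error exceeds $1/2$. Since $3\pi/4>1/(8\Phi(n))$, Lemma 1 finishes the proof. $\square$

### D. Proofs of Lemmas 2 and 3

*Lemma 2.* The expression in braces in (2) is strictly convex and differentiable in $\tau$. It has negative derivative at zero and tends to infinity. Its first-order condition is (4).

Put $\tau=\tau(M)$, $K=K(M)$ and $g=((l-\tau)_+/K)^{q-1}$. By (4), $\mathbb Eg=(\tau/K)^{q-1}/M$. Hence
$$
\mathbb Eg^p+M^{p-1}(\mathbb Eg)^p=\frac{\mathbb E(l-\tau)_+^q+\tau^q/M}{K^q}=1,\qquad \mathbb E[lg]=\mathbb E[(l-\tau)g]+\tau\,\mathbb Eg=K.
$$
The last two inequalities of the lemma are immediate from (2). $\square$

*Lemma 3.* For the first claim, take $\mu\equiv\min\{1,\sqrt u\}$. For the second, suppose that $\sqrt u\|v\|_2>u\|v\|_\infty$. Then $\mu=\sqrt u\,|v|/\|v\|_2$ is admissible, and
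$$
\sqrt u\|v\|_2=\mathbb E[|v|\mu]\le\mathbb E[l|h|\mu]+\mathbb E(|v|-l|h|)_+\le D+\mathbb E(|v|-l|h|)_+.\qquad\square
$$

### E. Proof of Corollary 2

Let $M$ be $m$ or $q^qm$, and let $\tau=\tau^\circ(M)$, which tends to infinity.

*Upper bounds.* By Jensen's inequality, uniformly over targets with $I_\alpha\le I$,
$$
\mathbb E[l^\alpha\mathbf 1\{l>\tau\}]\le I-\big(\mathbb E[l\,\mathbf 1\{l\le\tau\}]\big)^\alpha\le I-(1-I\tau^{1-\alpha})^\alpha=I-1+o(1).
$$
The maximum of $(x-1)^q/x^\alpha$ over $x\ge1$ is $s^q(1-s)^{\alpha-q}$, attained at $x=1/(1-s)$. Therefore
$$
\mathbb E(l-\tau)_+^q\le s^q(1-s)^{\alpha-q}\tau^{q-\alpha}(I-1+o(1))=(1+o(1))\frac s{1-s}\cdot\frac{\tau^q}M.
$$
It follows that $\mathbb E(l-\tau)_+^q+\tau^q/M\le(1+o(1))K^\circ(M)^q$. By (3), $D=O(u^\beta)=o(m^{-\beta})$. Theorem 1 and (8) now give the upper bounds.

*Lower bounds.* Let $l=\tau/(1-s)$ on a set of probability $(I-1)((1-s)/\tau)^\alpha$. Elsewhere, let $l$ be the constant that makes $\mathbb El=1$. For large $M$ this constant lies in $(0,1)$, so $I_\alpha\le I$.

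Substitution shows that $\tau$ solves (4) for this $l$, and that $K(M)=K^\circ(M)$. Theorems 2 and 3 give the lower bounds. Finally, $K^\circ(q^qm)=q^{-q\beta}K^\circ(m)$. $\square$
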